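# Harmonic Measure and Bayesian Nonparametric Consistency: the Case of a Pólya Urn with Unknown Colors

Claude

*Autonomous unpublished manuscript*

**Abstract**

An urn holds $N$ balls of an unknown number of colors. From it, $\lfloor\beta N\rfloor$ draws are made by Pólya sampling, with $\beta$ and the integer reinforcement $c\ge-1$ fixed. For large $N$ and all small $\varepsilon$, we find the smallest worst-case expected posterior probability of misjudging the number of colors by $\varepsilon N$, up to constant factors in front and in the exponent. It is governed by a harmonic measure $\omega=\omega(\beta,c)\in(0,1]$. The minimax error has exact order $N^{1-\omega/2}(\log N)^{-(3-\omega)/2}$ if $\omega<1$, and $\sqrt N$ if $\omega=1$. The second case occurs exactly for $\beta\ge1/2$ without replacement, for $\beta\ge\pi$ with replacement, and never under positive reinforcement. For the whole composition of the urn up to relabeling, we obtain the minimax $\ell^1$ error with its sharp constant, and posterior consistency whenever the true composition has prior mass $e^{-o(N)}$.

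Keywords: Bayesian Sanov Theorem, harmonic measure, distinct elements problem, profile of a population, Maximum Non-parametric Likelihood

AMS: 62G20, 62C20, 60F10, 30C85

## 1 Introduction

A Bayesian nonparametric procedure is consistent if its posterior gathers around the mechanism that generated the data. The large deviations approach asks, in addition, how fast the remaining mass decays. Grendár, Judge and Niven [9] (see also [8]) answered this for $n$ Pólya draws from an urn of $N$ balls, with $n/N\to\beta$. Their Bayesian Sanov Theorem (BST) expresses the rate through the Pólya $L$-divergence, and leads to a Maximum Non-parametric Likelihood (MNPL) method. The number of colors in [9] is fixed, so the model is finite dimensional.

Here the sampling scheme and the proportional sample size are kept, but the urn is arbitrary. It may have as many as $N$ colors, a positive fraction of which are never drawn. More formally, the parameter is the *profile* $r=(r_1,r_2,\dots)$, where $r_j$ counts the colors with exactly $j$ balls. We ask how well a posterior, or any other procedure, can recover $r$ and the number of colors $\sum_j r_j$.

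Estimation of the number of colors goes back to Goodman [7]; see [17] for the modern theory under *iid* sampling. Three works are closest to ours.

- Polyanskiy and Wu [14] treat Bernoulli sampling, the independent version of $c=-1$. They find the error $N^{1-\frac12\min(1,\beta/(1-\beta))}$ up to logarithmic factors.
- Wu and Yang [18] treat $c=0$. For fixed $\beta$ their bounds do not identify the exponent of the error. For errors near $\sqrt N$, their upper and lower bounds on the sample size differ by a factor $\log\log N$.
- Jana, Polyanskiy and Wu [10] show that under Bernoulli sampling the profile has minimax $\ell^1$ error of order $N/\log N$. The constant is not determined.

For every $c\ge-1$ we find the exact order of the error in the number of colors, logarithm included. We do so at all error probabilities from a constant down to exponentially small ones. We also find the constant for the profile, and remove the factor $\log\log N$. Both the exponent and the constant come from one harmonic function, determined by $\beta$ and $c$.

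Analytic continuation of generating functions was used for such problems in [13], [3], [14] and [10]. Our least favorable perturbations generalize the functions $\exp(-L\frac{1+z}{1-z})$ of [13] and [10]. The additional ingredients are the conformal geometry of a general Pólya scheme, a Carleman formula [2] whose weight vanishes at the turning points of its phase, and a comparison of random urns with exactly $N$ balls.

Sections 2 and 3 describe the sampling and its Bayesian embedding. Section 4 introduces the Pólya harmonic measure. The BST is stated and proved in Section 5. Consistency for the profile follows in Section 6, and MNPL is treated in Section 7.

## 2 Pólya Urn Sampling with Unknown Colors

Fix an integer $c\ge-1$ and $\beta>0$, with $\beta<1$ if $c=-1$. Each of $n=\lfloor\beta N\rfloor$ drawn balls goes back into the urn with $c$ more of its color; $c=-1$ means that it is removed. Names of colors are uninformative, so the sample $X^n$ records only which draws share a color. Its law $\mathbb P_r$ depends only on the profile. The set $\mathscr U_N$ of profiles is the set of partitions of $N$, so $|\mathscr U_N|\le e^{3\sqrt N}$.

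Estimators may be randomized. The letters $C,\kappa$ denote positive constants that may change between lines and depend only on parameters declared fixed.

Put
$$\gamma\triangleq\frac{\beta}{1+\beta c},\qquad \varphi(\zeta)\triangleq\begin{cases}(1+\beta c(1-\zeta))^{-1/c},&c\ne0,\\ e^{\beta(\zeta-1)},&c=0.\end{cases}$$
Then $\varphi^j$ generates the probability mass function (pmf)
$$p(k|j)=\varphi(0)^j\,\frac{\gamma^k}{k!}\,j(j+c)\cdots(j+(k-1)c),\tag{1}$$
with mean $\beta j$ and variance $\beta^2j/\gamma$. For a summable sequence $\Delta$ write $\tilde\Delta(k)\triangleq\sum_{j\ge0}\Delta_jp(k|j)$.

In the *independent model* the colors receive independent counts $K_i$, with law $p(\cdot|j)$ for a color of $j$ balls. The total $T=\sum K_i$ has generating function $\varphi^N$, whatever the urn. By (1), given $T=t$, the counts are those of $t$ Pólya draws. Both $\mathbb P(T\le n)$ and $\mathbb P(T\ge n)$ tend to $1/2$. This gives two transfer rules.

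**(T1)** An estimator for the independent model can be applied to the first $T'$ draws, where $T'$ is independent of the sample and has the law of $T$ given $T\le n$. For large $N$, error probabilities and risks grow by a factor of at most 3.

**(T2)** Given $T\ge n$, ordering the counted balls at random and keeping the first $n$ yields a sample from $\mathbb P_r$.

We shall also need a constant $C_0$ with
$$\sum_{1\le j\le C_0(k+1)}p(k|j)\ge1/C_0\qquad(k\ge0).\tag{2}$$
It exists because $\sum_jp(k|j)\to1/\beta$ by the renewal theorem [5], while $p(k|j)\le2^k\varphi(1/2)^j$ and $p(k|k+1)>0$.

## 3 Bayesian Embedding

A prior $\Pi$ on $\mathscr U_N$ gives the posterior $\Pi(q|X^n)\propto\Pi(q)\mathbb P_q(X^n)$, defined arbitrarily on samples of marginal probability zero. The first lemma passes from estimators to posteriors. Part (a) is a finite form of Doob's argument [4].

**Lemma 1.** *(a) Let $\tau$ map $\mathscr U_N$ to a normed space. If some estimator satisfies $\mathbb P_r(\|\hat\tau-\tau(r)\|>t)\le\delta$ for all $r$, then every prior satisfies*
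$$\sum_r\Pi(r)\,\mathbb E_r\Pi\big(\|\tau(q)-\tau(r)\|>2t\,\big|\,X^n\big)\le2\delta .$$

*(b) Let $\ell\ge0$ and $R(\Pi,r)=\mathbb E_r\sum_q\Pi(q|X^n)\ell(q,r)$. If $\sum_r\Pi(r)R(\Pi,r)\le A$ for every prior, then some prior satisfies $\max_rR(\Pi,r)\le2A$.*

*Proof.* (a) Draw $r$ from $\Pi$, $X^n$ from $\mathbb P_r$, and $q$ from the posterior. Then $(q,X^n)$ and $(r,X^n)$ have the same law. Apply the triangle inequality.

(b) For a pmf $\sigma$, let $\Pi_\sigma$ be the average of $\sigma$ and the uniform prior. Then $R(\Pi_\sigma,r)$ is continuous in $\sigma$. Assign to $\sigma$ the set of pmfs supported on the maximizers of $R(\Pi_\sigma,\cdot)$. This correspondence has closed graph and nonempty convex values, so it has a fixed point [11]. There,
$$\max_rR(\Pi_\sigma,r)=\sum_r\sigma(r)R(\Pi_\sigma,r)\le2A,$$
because $\sigma\le2\Pi_\sigma$. □

The second lemma produces priors that the data cannot separate. Write $H^2(f,f')=\sum_k(\sqrt{f(k)}-\sqrt{f'(k)})^2$.

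**Lemma 2.** *Fix $\eta>0$. For each $N$ let $\nu^\pm$ be pmfs on $\{0,1,\dots\}$ with means at most $1-\eta$ and mass at most $N^{-2}$ above $J=N^{1/20}$. Draw color sizes $\alpha_1,\dots,\alpha_N$ independently from $\nu^\pm$, condition on $A=\sum\alpha_i\le N$, and add one color of size $\alpha_0=N-A$. If $NH^2(\tilde\nu^+,\tilde\nu^-)\to0$, then the two laws of the counts in the independent model are $o(1)$ apart in total variation.*

*Proof.* Moving the mass above $J$ to $0$ preserves the hypotheses and changes the laws by $o(1)$. By Chebyshev's inequality we may then drop the conditioning and put $\alpha_0=(N-A)_+$.

Write $f^\pm=\tilde\nu^\pm$ and $H=H(f^+,f^-)$. The two laws of $\mathbf K=(K_1,\dots,K_N)$ are $o(1)$ apart. It remains to compare the conditional laws of $K_0$ given $\mathbf K$.

Let $\mu_l^\pm(k)\in[0,J^l]$ be the $l$-th moment of $\alpha_1$ given $K_1=k$, set to zero if $f^\pm(k)=0$. Formula (1) gives an identity of Robbins' type [15],
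$$j\,p(k|j)=\gamma^{-1}(k+1)\,p(k+1|j)-ck\,p(k|j).$$
Using it once or twice, and then the Cauchy–Schwarz inequality, we get for $l=1,2$
$$\sum_kf^+|\mu_l^+-\mu_l^-|\le C\sum_k\big((1+k)^l+J^l\big)|f^+-f^-|\le CJ^lH.\tag{3}$$
Thus the two conditional variances of $A$ given $\mathbf K$ differ by $o_P(N)$. Also $D=\mu_1^+-\mu_1^-$ satisfies $\sum f^+D^2\le CJ^2H=o(1)$.

Put $g^\pm(k)=\mu_1^\pm(k)-k/\beta$. Then $\sum f^\pm g^\pm=0$ and $\sum f^\pm(g^\pm)^2\le1/\gamma$. Since $g^-=g^+-D$,
$$\Big|\sum f^+D\Big|=\Big|\sum(f^+-f^-)g^-\Big|\le H\big(\|g^-\|_{L^2(f^+)}+\|g^-\|_{L^2(f^-)}\big)\le CH.$$
So the conditional means of $A$ differ by $\sum_iD(K_i)=o_P(\sqrt N)$.

Given $\mathbf K$, the sizes $\alpha_1,\dots,\alpha_N$ are independent and bounded by $J$, and $J^3/\sqrt N\to0$. A second order expansion therefore shows that the two conditional characteristic functions of $A/\sqrt N$ differ by $o_P(1)$ at each point.

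Let $m$ be the mean of $\nu^+$. The mean of $\nu^-$ is $m+O(JH)$. Hence we may discard the event $|A-Nm|>N^{3/4}$, which has conditional probability $o_P(1)$ under both laws. Let $Q^\pm$ be the remaining conditional laws of $K_0$.

For $|t|\le\pi\sqrt N$, their Fourier transforms at $t/\sqrt N$ are bounded by $e^{-\kappa t^2}$, since $\alpha_0\ge\eta N/2$. For fixed $t$ they equal
$$e^{it\beta\sqrt N-t^2\beta^2(1-m)/(2\gamma)}\;\mathbb E^\pm\big[e^{-it\beta A/\sqrt N}\,\big|\,\mathbf K\big]+o_P(1).$$
Fourier inversion and dominated convergence give $\sup_k|Q^+(k)-Q^-(k)|=o_P(N^{-1/2})$.

Finally, $|T-\beta N|\le R\sqrt N$ outside an event of probability $CR^{-2}+o(1)$. Given $\mathbf K$, this confines $K_0$ to the same $O(R\sqrt N)$ integers under both laws. Let $N\to\infty$ and then $R\to\infty$. □

The proof works along any sequence of urn sizes tending to infinity. Arguing by contradiction, the distance is therefore at most $1/20$ once $N$ is large and $NH^2$ is below a suitable constant.

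## 4 Pólya Harmonic Measure

Let $\mathbb D$ be the unit disc and $\mathbb T$ its boundary. The function $\varphi$ is holomorphic near $\overline{\mathbb D}$, with $\varphi'\neq0$, and $|\varphi|<1$ on $\overline{\mathbb D}\setminus\{1\}$. Put $E\triangleq\varphi(\overline{\mathbb D})$. The *Pólya harmonic measure* is
$$u(z)\triangleq\text{probability that planar Brownian motion started at }z\in\mathbb D\text{ hits }E\text{ before }\mathbb T .$$

Its relevance comes from the statistic $\sum_i(\zeta^{K_i}-1)$, which has bounded terms for $|\zeta|\le1$ and mean $\sum_jr_j(\varphi(\zeta)^j-1)$. The data thus display the generating function of the profile on $E$. Its other values must be reached by analytic continuation.

There are two geometric cases.

**Case A:** $c\neq0$, or $c=0$ and $\beta<\pi$. Then $\varphi$ is injective near $\overline{\mathbb D}$. The set $E$ is bounded by the analytic Jordan curve $\Gamma=\varphi(\mathbb T)$, and $E\cap\mathbb R=[\varphi(-1),1]$.

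**Case B:** $c=0$ and $\beta\ge\pi$. Then $E$ contains the circle $|z|=e^{-\beta}$. Its outer boundary is the Jordan curve $\Gamma=\{\varphi(e^{i\theta}):|\theta|\le\arcsin(\pi/\beta)\}$, which encloses $[0,1)$.

In both cases $\Gamma$ meets $\mathbb T$ only at $1$, and the region $\Omega$ between them is simply connected. There $u$ is harmonic, with boundary values $0$ on $\mathbb T\setminus\{1\}$ and $1$ on $\Gamma\setminus\{1\}$. Inside $\Gamma$, $u=1$.

Let $h$ be holomorphic on $\Omega$ with $\operatorname{Re}h=u$ and $h(\bar z)=\overline{h(z)}$. By reflection it continues across the analytic boundary arcs, away from $1$. If $F$ is a polynomial times $e^{\pm Lh}$, with $L>0$, then $F$ is bounded and is continuous up to the boundary except at two points at most. Cauchy's formula gives, for $z\in\mathbb D\setminus\Gamma$,
$$\frac1{2\pi i}\oint_{\mathbb T}\frac{F(\xi)}{\xi-z}\,d\xi=F(z)1_\Omega(z)+\frac1{2\pi i}\oint_\Gamma\frac{F(\xi)}{\xi-z}\,d\xi.\tag{4}$$

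Define
$$\psi(\theta)\triangleq-\partial_\rho u(\rho e^{i\theta})\big|_{\rho=1},\qquad\lambda\triangleq\tfrac12\inf_{0<\theta<2\pi}\psi(\theta).$$

In the coordinate $w=(1+z)/(1-z)$, Taylor expansion at $1$ shows that $\varphi$ becomes
$$w\mapsto w/\beta+1/\gamma+a_1/w+O(w^{-2}),\qquad a_1\in\mathbb R.\tag{5}$$
For $c=\pm1$, $\varphi$ is a Möbius map and the first two terms are exact. Therefore
$$u=\min(1,\gamma\operatorname{Re}w),\qquad u(0)=\min(1,\gamma),\qquad\lambda=\gamma/4\qquad(c=\pm1).\tag{6}$$

**Lemma 3.** *For $0<\theta<2\pi$ let $v(\theta)$ be $\operatorname{Im}h(e^{i\theta})$ or, in Case A, $\operatorname{Im}h(\varphi(e^{i\theta}))$.*

*(a) The function $v$ is real analytic and $\inf|v'|>0$. At both endpoints $|v'|$ and $|v''|$ tend to infinity, and each derivative of $v$ grows at most like a power of $1/|1-e^{i\theta}|$. For the first choice of $v$ we have $v'=-\psi$, so $\lambda$ is positive and the infimum defining it is attained.*

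*(b) For every $\eta>0$ there is $\rho<1$ such that $u\ge(2\lambda-\eta)\log(1/\rho)$ on $|z|=\rho$.*

*Proof.* Reflection gives analyticity. The Cauchy–Riemann equations identify $v'$ with a normal derivative, which is nonzero by Hopf's lemma.

Write $w=x+iy$. By (5), for large $|y|$ the region $\Omega$ consists of two half-strips $0<x<1/\gamma+O(y^{-2})$. On them $u-\gamma x$ is bounded and harmonic. It vanishes on the left edge and is $O(y^{-2})$ on the right edge. Comparison with the positive harmonic function $\operatorname{Re}(-w^{-2})\asymp y^{-2}$ gives
$$u-\gamma x=O(y^{-2}).\tag{7}$$
Reflect across $x=0$ and apply interior estimates on discs of fixed radius. Every derivative of $u-\gamma x$ is then $O(y^{-2})$ near the left edge.

The point $e^{i\theta}$ has $w=iy$ with $y=\cot(\theta/2)$. So for the first choice of $v$, the function $V(y)=v(\theta)$ satisfies $V'=\gamma+O(y^{-2})$ and $V^{(l)}=O(y^{-2})$ for $l\ge2$.

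For the second choice, (5) and (7) give $u\circ\varphi-1-\gamma x/\beta=O(y^{-2})$ on half-strips of fixed width to the left of $x=0$. This function vanishes on $x=0$. The same conclusions follow, with $\gamma/\beta$ in place of $\gamma$.

Since $dy/d\theta=-(1+y^2)/2$,
$$v'=-\tfrac12(1+y^2)V',\qquad v''=\tfrac14(1+y^2)\big(2yV'+(1+y^2)V''\big).$$
Thus $|v'|\asymp y^2$ and $|v''|\asymp|y|^3$ for large $|y|$, and the higher derivatives grow polynomially. This proves (a).

Estimate (7) and the gradient bound give $u\ge\min(1,\gamma x/2)$ near $z=1$. Here $x\ge(1-|z|)/|1-z|^2$. So $u\ge2\lambda(1-|z|)$ in a small neighborhood of $1$. Outside it, $u(\rho e^{i\theta})/(1-\rho)\to\psi(\theta)$ uniformly as $\rho\to1$. This proves (b). □

**Lemma 4.** *For each $v$ of Lemma 3 there are a finite set $Z\subset\mathbb T$ and an integer $d$ with the following property. If a fixed function $m$ is holomorphic near $\mathbb T$ and vanishes to order at least $d$ on $Z$, then for $L\ge1$ and $j\ge0$,*
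$$\Big|\int_0^{2\pi}m(e^{i\theta})\,e^{i(j\theta+Lv(\theta))}\,d\theta\Big|\le C\min\big(L^{-1/2},\,(1+j)L^{-3/2}\big).$$

*Proof.* By Lemma 3, $v''$ has finitely many zeros, all of finite order. Let $Z$ consist of $1$ and the corresponding points of $\mathbb T$, and take $d$ large.

Van der Corput's lemma [16, Ch. VIII] states that $|\int me^{i\Theta}|\le C\mu^{-1/2}(\sup|m|+\int|m'|)$ on an interval where $|\Theta''|\ge\mu$. Near a zero of $v''$ of order $e\le d$, the points at distance about $2^{-l}$ therefore contribute $O(L^{-1/2}2^{le/2-ld})$. This is summable in $l$. Away from the zeros, $|v''|$ is bounded below. Hence the integral is $O(L^{-1/2})$ for every $j$.

If $j\le\frac12L\inf|v'|$, then $|j+Lv'|\ge\frac12L|v'|$, and two integrations by parts give $O(L^{-2})$. The zero of $m$ at $1$ absorbs the growth of the derivatives of $v$ and removes the boundary terms. For larger $j$, $L^{-1/2}\le CjL^{-3/2}$. □

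## 5 Bayesian Sanov Theorem for the Number of Colors

Fix $z_0\in[0,1)$ and put
$$S(r)\triangleq\sum_{j\ge1}r_j(1-z_0^j),\qquad\omega\triangleq u(z_0)\in(0,1].$$
For $z_0=0$, $S$ is the number of colors. For $z_0>0$, it is the expected number of colors seen in an independent model that misses a one-ball color with probability $z_0$. By Section 4, $\omega<1$ exactly when Case A holds and $z_0<\varphi(-1)$.

The rate function and the associated accuracy are
$$I(\varepsilon)\triangleq\begin{cases}\varepsilon^{2/\omega}(\log\frac1\varepsilon)^{3/\omega-1},&\omega<1,\\ \varepsilon^2,&\omega=1,\end{cases}\qquad\varepsilon_N\triangleq\begin{cases}N^{-\omega/2}(\log N)^{-(3-\omega)/2},&\omega<1,\\ N^{-1/2},&\omega=1.\end{cases}$$
They satisfy $I(\varepsilon_N)\asymp1/N$. Write
$$e(\Pi,r,\varepsilon)\triangleq\mathbb E_r\Pi\big(|S(q)-S(r)|>\varepsilon N\,\big|\,X^n\big).$$

**Bayesian Sanov Theorem for Unknown Colors.** *There are $C,\varepsilon_*,N_*$, depending only on $\beta,c,z_0$, such that the following hold for $N\ge N_*$ and $0<\varepsilon\le\varepsilon_*$.*

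*(i) With the infimum over all estimators,*
$$C^{-1}e^{-CNI(\varepsilon)}\le\inf_{\hat S}\max_{r\in\mathscr U_N}\mathbb P_r\big(|\hat S-S(r)|>\varepsilon N\big)\le Ce^{-NI(\varepsilon)/C}.$$

*(ii) Every prior satisfies $\max_re(\Pi,r,\varepsilon)\ge C^{-1}e^{-CNI(\varepsilon)}$. There is a prior $\Pi_N^*$, not depending on $\varepsilon$, with $\max_re(\Pi_N^*,r,\varepsilon)\le Ce^{-NI(\varepsilon)/C}$.*

*(iii) Every prior satisfies $e(\Pi,r,\varepsilon)\le Ce^{-NI(\varepsilon)/C}/\Pi(r)$.*

By (iii), the uniform prior on $\mathscr U_N$ attains the optimal order of the exponent once $\varepsilon$ exceeds a large multiple of $N^{-\omega/4}$. This includes every fixed $\varepsilon\le\varepsilon_*$.

*Proof.* We prove the upper bound in (i), then the lower bound, and then pass to posteriors.

*Step 1: upper bound for $\omega=1$.* There is a real sequence $a$ with $a(0)=1$, $|a|\le1$ and $\sum_ka(k)p(k|j)=z_0^j$. Indeed, if $z_0=\varphi(\zeta)$ with $\zeta\in[-1,1]$, take $a(k)=\zeta^k$. Otherwise Case B holds and $z_0<e^{-\beta}$. Then average $(i\theta/\beta)^k$ over $|\theta|\le\pi$ against the Poisson kernel at $z_0$ of the disc $|z|<e^{-\beta}$.

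The estimator $\sum_i(1-a(K_i))$ is unbiased and has at most $N$ independent bounded terms. Hoeffding's inequality and (T1) give the bound.

*Step 2: upper bound for $\omega<1$.* Let $Z_1,Z_2$ be the sets of Lemma 4 for the two choices of $v$. Fix a polynomial $m$ with $m(z_0)=1$ that vanishes to high order on $Z_1\cup\varphi(Z_2)$. For $L\ge1$ put
$$W(z)=\frac{m(z)\,e^{L(h(z)-\omega)}}{2\pi i\,(z-z_0)},\qquad b_j=\oint_{\mathbb T}z^jW(z)\,dz,\qquad a(k)=-\oint_{\mathbb T}\zeta^kW(\varphi(\zeta))\varphi'(\zeta)\,d\zeta .$$
Since $h(z_0)=\omega$, formula (4) gives
$$z_0^j=b_j+\sum_ka(k)p(k|j)\qquad(j\ge0).$$
Lemma 4 gives
$$|b_j|\le Ce^{-L\omega}\frac{1+j}{L^{3/2}},\qquad|a(k)|\le Ce^{L(1-\omega)},\qquad|a(k)|^2\le Ce^{2L(1-\omega)}\frac{1+k}{L^2}.$$
The last estimate is the product of the two bounds in that lemma.

Take $\hat S=\operatorname{Re}\sum_i(a(0)-a(K_i))$, to which unseen colors contribute zero. Since $\sum jr_j=N$ and $\sum\mathbb EK_i=\beta N$,
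$$|\mathbb E\hat S-S|\le\sum_jr_j|b_j-b_0|\le C_1Ne^{-L\omega}L^{-3/2},\qquad\operatorname{Var}\hat S\le CNe^{2L(1-\omega)}L^{-2}.\tag{8}$$
Choose $L$ by $\varepsilon=2C_1e^{-L\omega}L^{-3/2}$. Bernstein's inequality bounds the error probability by
$$2\exp\big(-\kappa N\min(e^{-2L}L^{-1},\,e^{-L}L^{-3/2})\big).$$
The minimum is $e^{-2L}/L\asymp I(\varepsilon)$. Apply (T1).

*Step 3: two priors for a block.* We claim that for every large $M$ there are two priors on $\mathscr U_M$ and a number $s_M$ such that:

- $S\ge s_M+\kappa M\varepsilon_M$ surely under one prior, and $S\le s_M-\kappa M\varepsilon_M$ surely under the other;
- in the independent model, the two laws of the multiset of positive counts are within $1/10$ in total variation.

If $\omega=1$, take two fixed urns. They have $\lfloor M/2\rfloor$ and $\lfloor M/2\rfloor+t$ one-ball colors, where $t=\lfloor\kappa_1\sqrt M\rfloor$, and the other balls form a single color. The values of $S$ differ by at least $(1-z_0)t-1$. The data can be generated from two independent variables: the binomial number of one-ball colors seen, and the count of the large color. By the local central limit theorem, their laws under the two urns are $O(\kappa_1)+o(1)$ apart. Take $\kappa_1$ small.

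Now let $\omega<1$, and put $F=(1-z)^de^{-Lh}$. Let $\Delta_j$, $j\ge0$, be the Fourier coefficients of $F$ on $\mathbb T$. They are real, and $g(z)=\sum\Delta_jz^j$ is the left side of (4). Hence
$$g(z_0)=(1-z_0)^de^{-L\omega}+O(e^{-L}).\tag{9}$$

Put $s=50$. By Lemma 3, for a large fixed $d$ both $F$ and $e^LF\circ\varphi$ are $C^s$ on $\mathbb T$, with derivatives of order $l\le s$ bounded by $CL^l$. For $|\zeta|<1$, (4) gives
$$\sum_k\tilde\Delta(k)\zeta^k=g(\varphi(\zeta))=\frac1{2\pi i}\oint_{\mathbb T}F(\varphi(\xi))\frac{\varphi'(\xi)}{\varphi(\xi)-\varphi(\zeta)}\,d\xi .$$
As $\varphi$ is injective, the kernel differs from $1/(\xi-\zeta)$ by a function holomorphic near $\overline{\mathbb D}\times\overline{\mathbb D}$. So $\tilde\Delta(k)$ is the $k$-th Fourier coefficient of $F\circ\varphi$ plus $O(e^{-L-\kappa k})$. By Parseval's identity,
$$\sum_j(1+j/L)^{2s}\Delta_j^2\le C,\qquad\sum_k(1+k/L)^{2s}\tilde\Delta(k)^2\le Ce^{-2L}.\tag{10}$$
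In particular $\sum j|\Delta_j|\le CL^{3/2}$ and $|g(1)|\le\sum|\tilde\Delta(k)|\le C\sqrt L\,e^{-L}$.

For $j\ge1$ define
$$\nu_j^\pm=\kappa_1L^{-2}(1+j/L)^{-2s}+\kappa_1L^{-3/2}(\Delta_j)_\pm ,$$
where $(\cdot)_\pm$ are the positive and negative parts. Put the remaining mass at $0$. For small $\kappa_1$ both means are at most $1/2$. With $\delta_0$ the unit mass at $0$,
$$\tilde\nu^+-\tilde\nu^-=\kappa_1L^{-3/2}\big(\tilde\Delta-g(1)\delta_0\big).$$
Also $\tilde\nu^\pm(0)\ge1/2$, and (2) gives $\tilde\nu^\pm(k)\ge\kappa L^{-2}(1+k/L)^{-2s}$. Therefore
$$H^2(\tilde\nu^+,\tilde\nu^-)\le\sum_k\frac{(\tilde\nu^+-\tilde\nu^-)^2}{\tilde\nu^++\tilde\nu^-}\le Ce^{-2L}/L .$$

Choose $L$ so that $Me^{-2L}/L$ is a small constant. Then $L\sim\frac12\log M$, and by (10) the masses above $M^{1/20}$ are less than $M^{-2}$. Lemma 2 and the remark after it supply two priors whose count laws are within $1/20$.

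By (9), the centers of the two distributions of $S$ are separated by
$$M\kappa_1L^{-3/2}|g(1)-g(z_0)|\asymp M\varepsilon_M .$$
The fluctuations of $S$ are $O_P(\sqrt M)=o_P(M\varepsilon_M)$. Conditioning each prior on an event of probability $1-o(1)$ proves the claim.

*Step 4: lower bound.* With $\kappa$ from the claim, let $M\le N$ be the largest integer with $\kappa\varepsilon_{2M}>\varepsilon$. It is large if $\varepsilon_*$ is small and $N_*$ is large. Split $N$ into $B=\lfloor N/M\rfloor$ block sizes $M_b\in[M,2M]$. By maximality, $B\le1+CNI(\varepsilon)$.

Fill the blocks independently, with disjoint colors, using either the first prior in every block or the second in every block. The resulting values of $S$ lie on opposite sides of $\sum_bs_{M_b}$, at distance greater than $\varepsilon N$ from it.

Couple the two experiments block by block. With probability at least $\frac12-\frac1{10}-o(1)\ge\frac13$, the data of a block agree and have total at least $\beta M_b$. So with probability at least $3^{-B}$, all the data agree and $T\ge n$. On this event an estimator applied to the common subsample of (T2) errs by more than $\varepsilon N$ in at least one experiment. Its maximal error probability is thus at least $3^{-B}/2$. This proves (i).

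*Step 5: posteriors.* A draw from a posterior is a randomized estimator, which gives the lower bound in (ii). Lemma 1(a) and $I(\varepsilon/2)\asymp I(\varepsilon)$ give, for every prior,
$$\sum_r\Pi(r)\,e(\Pi,r,\varepsilon)\le Ce^{-NI(\varepsilon)/C}.$$
This implies (iii). We may assume that $I$ increases on $(0,\varepsilon_*]$, and we set $I(0)=0$. Integrating the last bound shows that, for small $\kappa$, the loss
$$\ell(q,r)=\exp\Big(\kappa N\,I\big(\min(\varepsilon_*,|S(q)-S(r)|/N)\big)\Big)$$
satisfies the hypothesis of Lemma 1(b) with $A$ independent of $N$. That lemma and Markov's inequality give $\Pi^*_N$. □

**Corollary 1.** *As $N\to\infty$, $\ \inf_{\hat S}\max_r\mathbb E_r|\hat S-S(r)|\asymp N\varepsilon_N$. For the number of colors, this is of order $\sqrt N$ if and only if $c=-1$ and $\beta\ge1/2$, or $c=0$ and $\beta\ge\pi$.*

*Proof.* For the lower bound take $\varepsilon=\varepsilon_N$ in (i). For the upper bound integrate (ii), using $0\le S\le N$ and the fact that $I(\varepsilon)/\varepsilon$ increases near $0$. The last assertion lists the cases in which $u(0)=1$. □

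By (6), the number of colors has $\omega=\min(1,\beta/(1-\beta))$ for $c=-1$, and $\omega=\beta/(1+\beta)$ for $c=1$. The first value is the exponent of [14].

When comparing logarithmic factors with [14], note that (8) holds in the Bernoulli model itself. For $\omega<1$ it gives normalized mean squared error $O(N^{-\omega}(\log N)^{\omega-3})$. A lower bound for that loss must therefore lose more than $(\log N)^2$.

For sampling with replacement, Step 1 is explicit and not asymptotic.

**Corollary 2.** *Let $c=0$ and $z_0=0$. For all $N$ and all $n\ge\pi N$, some estimator satisfies*
$$\max_r\mathbb E_r(\hat S-S(r))^2\le2N\exp\big(-n/N+\pi^2N/n\big).$$

*Proof.* Put $\beta=n/N$. Step 1 gives $a(k)=(-1)^{k/2}(\pi/\beta)^k/(k+1)$ for even $k$, and $a(k)=0$ for odd $k$. A color with $j\ge1$ balls contributes variance at most $\mathbb E(\pi/\beta)^{2K}=e^{-j(\beta-\pi^2/\beta)}$. The factor lost in (T1) is at most 2, since $T$ is Poisson with median $n$. □

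Thus $O(N(1+\log_+(N/t^2)))$ draws give error at most $t$ with probability $0.9$. Near $t=\sqrt N$ this matches the lower bound of [18], without the factor $\log\log N$.

## 6 Bayesian Nonparametric Consistency for the Profile

The number of colors is controlled by the value of $u$ at the center of the disc. The whole profile is controlled by the smallest slope of $u$ at the boundary. Write $\|q-r\|_1=\sum_{j\ge1}|q_j-r_j|$.

**Profile Theorem.** *As $N\to\infty$, with the infimum over all estimators taking values in $\ell^1$,*
$$\inf_{\hat r}\max_{r\in\mathscr U_N}\mathbb E_r\|\hat r-r\|_1\sim\frac N{\lambda\log N}.$$
*For $c=\pm1$ the right side is $4(1+\beta c)N/(\beta\log N)$.*

*Proof. Upper bound.* As in [10], we begin with a minimum distance fit. Put $G_r(z)=N^{-1}\sum r_j(z^j-1)$ and $\hat G(\zeta)=N^{-1}\sum_i(\zeta^{K_i}-1)$. When $T\le n$, both $\hat G$ and $G_r\circ\varphi$ are $\beta$-Lipschitz on $\mathbb T$.

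Let $N^{-1/2}\le\delta\le1/2$. Hoeffding's inequality at $N$ equally spaced points, with (T1), gives $\sup_{\mathbb T}|\hat G-G_r\circ\varphi|\le\delta/2$ outside an event of probability $CNe^{-N\delta^2/C}$.

Let $q\in\mathscr U_N$ minimize $\sup_{\mathbb T}|\hat G-G_q\circ\varphi|$. Outside that event, $|G_q-G_r|\le\delta$ on $\Gamma$, while $|G_q-G_r|\le4$ on $\mathbb D$. The maximum principle for $\log|G_q-G_r|$ (the two-constants theorem [6]) gives $|G_q-G_r|\le4\delta^{u}$ on $\mathbb D$.

Fix $\eta\in(0,\lambda)$. Cauchy's estimate on the circle of Lemma 3(b) yields
$$|q_j-r_j|\le4N\rho^{(2\lambda-\eta)\log(1/\delta)-j}.$$
Put $\hat r_j=q_j$ for $j\le j_*=(2\lambda-2\eta)\log(1/\delta)$, and $\hat r_j=0$ otherwise. Since $\sum_{j>j_*}r_j\le N/j_*$, we obtain
$$\mathbb P_r\Big(\|\hat r-r\|_1>\frac N{(2\lambda-2\eta)\log(1/\delta)}+CN\delta^\kappa\Big)\le CNe^{-N\delta^2/C}.\tag{11}$$
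The error never exceeds $2N$. Take $\delta=N^{-1/2}\log N$, and then let $\eta\to0$.

*Lower bound.* Fix $\eta\in(0,1/10)$ and a minimizer $\theta_0$ of $\psi$. Put
$$L=(\tfrac12+\eta)\log N,\qquad j_0=2\lambda L,\qquad k_1=N^{\eta/4},$$
$$F(z)=(1-z)^d\Big(\frac{1+e^{-i\theta_0}z}2\Big)^{\lceil\sqrt L\rceil}e^{-Lh(z)}.$$
Define $\Delta$ and $g$ from $F$ as in Step 3. Fix an integer $s$, large in terms of $\eta$, and then a large $d$. Clearly $|\Delta_j|\le C$. We claim that
$$|\Delta_j|\le C(\sqrt L/j)^s\qquad\text{for }j>(1+\eta)j_0.\tag{12}$$

To see this, split the Fourier integral with a fixed smooth cutoff that equals 1 near $\theta_0$ and is supported where $L\psi\le(1+\eta/2)j_0$. On that support the phase has derivative of modulus $j-L\psi\ge\kappa j$, and its higher derivatives are $O(j)$. The $l$-th derivative of the amplitude is $O(L^{l/2})$. Integrating by parts $s$ times gives the bound. The remaining piece has $s$-th derivative $O(L^se^{-\kappa\sqrt L})$, and so contributes $O(j^{-s})$.

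It follows from (12) that $\sum j^{s-2}|\Delta_j|$ and $\sum k^{s-2}|\tilde\Delta(k)|$ are $O(L^s)$. As $s$ is large,
$$\sum_{j>N^{1/20}}|\Delta_j|+\sum_{k>k_1}k|\tilde\Delta(k)|\le N^{-3}.\tag{13}$$

If $|\zeta|=1-1/(k+2)$, then $\varphi(\zeta)$ lies inside $\Gamma$ at distance at least $\kappa/(k+2)$ from it, because $\varphi'\ne0$ on $\overline{\mathbb D}$. Formula (4) and Cauchy's estimate give
$$|\tilde\Delta(k)|\le C(k+1)e^{-L}.\tag{14}$$
By (13) and (14), $|g(1)|+|g'(1)|\le Ck_1^3e^{-L}=o(1)$. By (4), $g(e^{i\theta_0})=F(e^{i\theta_0})+O(e^{-L})$. Therefore
$$\sum_{j\ge1}|\Delta_j|\ge\tfrac12|g(e^{i\theta_0})-g(1)|\ge\kappa.$$

Replace $\Delta$ by its real or imaginary part, whichever keeps at least half of this sum, and redefine $g$ accordingly. All the upper bounds persist, and (12) gives
$$\sum_jj|\Delta_j|\le(1+\eta+o(1))\,j_0\sum_{j\ge1}|\Delta_j|.\tag{15}$$

Let $A=2(1-2\eta)/\sum j|\Delta_j|$, which is bounded. For $j\ge1$ put
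$$\nu_j^\pm=k_1^{-3}\,1\{j\le C_0(k_1+1)\}+A(\Delta_j)_\pm ,$$
with the remaining mass at $0$. Since $g'(1)=o(1)$, both means are $1-2\eta+o(1)$.

We have $\tilde\nu^+-\tilde\nu^-=A(\tilde\Delta-g(1)\delta_0)$ and $\tilde\nu^\pm(0)\ge\eta$. By (2), $\tilde\nu^\pm(k)\ge\kappa k_1^{-3}$ for $k\le k_1$. For $k>k_1$ use $(\sqrt a-\sqrt b)^2\le|a-b|$. Then (13) and (14) give
$$H^2(\tilde\nu^+,\tilde\nu^-)\le Ck_1^6e^{-2L}+CN^{-3}=o(1/N).$$
By Lemma 2 and (T2), the two laws of $X^n$ are $o(1)$ apart.

Under either prior, $\|r-N\nu^\pm\|_1=O_P(N^{1/2+1/40})$. By (15),
$$\|N\nu^+-N\nu^-\|_1\ge\frac{2(1-2\eta)N}{(1+\eta+o(1))(1+2\eta)\lambda\log N}.$$
The triangle inequality shows that one of the two Bayes risks is at least $\frac12-o(1)$ times the right side. Let $\eta\to0$. □

**Corollary 3.** *Let $\Pi_N$ be priors and $r^N\in\mathscr U_N$ the true profiles.*

*(a) If $\log\Pi_N(r^N)=o(N)$, then for each $t>0$ the expected posterior mass of $\{q:\|q-r^N\|_1>tN\}$ is exponentially small in $N$.*

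*(b) If $\Pi_N(r^N)\ge\exp(-N^b)$ with $0<b<1$, then for each $\eta>0$,*
$$\mathbb E_{r^N}\Pi_N\Big(\|q-r^N\|_1>\frac{(2+\eta)N}{(1-b)\lambda\log N}\,\Big|\,X^n\Big)\to0 .$$

*Proof.* Combine (11) with Lemma 1(a). Take $\delta$ to be a small constant for (a), and $\delta=N^{-(1-b)/2}\log N$ for (b). □

The uniform prior satisfies the hypothesis of (b) for every $b>1/2$ and every sequence of urns. Its posterior therefore contracts, uniformly over all urns, within a factor $4+o(1)$ of the minimax error.

## 7 MNPL with Unknown Colors

Given a model $\Phi_N\subseteq\mathscr U_N$, let $\hat q$ maximize $\mathbb P_q(X^n)$ over $\Phi_N$. This is the most probable profile under the uniform prior on $\Phi_N$, and it plays the role of the Pólya MNPL estimator of [9]. It is an urn version of profile maximum likelihood [12]. The argument below is a variant of the one in [1].

Suppose that $r\in\Phi_N$ and that $\hat\tau$ is as in Lemma 1(a). If $\|\tau(\hat q)-\tau(r)\|>2t$, then $\hat\tau$ is farther than $t$ from $\tau(r)$ or from $\tau(\hat q)$. On samples with $\hat q=q$ we have $\mathbb P_r\le\mathbb P_q$. Summing over $q$ gives
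$$\mathbb P_r\big(\|\tau(\hat q)-\tau(r)\|>2t\big)\le(1+|\Phi_N|)\,\delta .$$
In particular, in the range of the BST,
$$\mathbb P_r\big(|S(\hat q)-S(r)|>\varepsilon N\big)\le C|\Phi_N|\,e^{-NI(\varepsilon)/C}.$$

For $\Phi_N=\mathscr U_N$, MNPL thus shares the guarantees obtained above for the uniform prior. If all colors in the model have at most $N^{o(1)}$ balls, then $\log|\Phi_N|\le N^{o(1)}$. Both MNPL and the uniform prior on $\Phi_N$ then reach the accuracy $N^{1-\omega/2+o(1)}$.

## 8 Summary

With finitely many colors, the Pólya $L$-divergence is locally quadratic, and reinforcement changes the local posterior spread only through the factor $\gamma$. With unknown colors, reinforcement changes the power of $N$ at which the urn can be learned. The governing object is the harmonic measure of $\varphi(\overline{\mathbb D})$. Its value at the origin gives the exact order of the error in the number of colors. Its smallest boundary slope gives the sharp constant for the profile. For $c=\pm1$ the value at the origin is $\min(1,\gamma)$. For $c=0$ that formula would put the transition at $\beta=1$, whereas it occurs at $\beta=\pi$.

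The results have four limits. The BST identifies the worst-case exponent up to constant factors, not as an exact limit. The prior $\Pi_N^*$ is not explicit. On the unrestricted model, the uniform prior and MNPL are shown to be optimal for $S$ only when $\varepsilon\ge CN^{-\omega/4}$. Finally, the misspecified case of [9] is not treated.

## References

[1] Acharya, J., Das, H., Orlitsky, A. and A. T. Suresh. (2017). A unified maximum likelihood approach for estimating symmetric properties of discrete distributions. *Proc. ICML*, 11–21.

[2] Aizenberg, L. (1993). *Carleman's Formulas in Complex Analysis*. Dordrecht: Kluwer.

[3] De, A., O'Donnell, R. and R. Servedio. (2020). Sharp bounds for population recovery. *Theory of Computing*, 16.

[4] Doob, J. L. (1949). Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*, 23–27. Paris: CNRS.

[5] Feller, W. (1968). *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed. New York: Wiley.

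[6] Garnett, J. B. and D. E. Marshall. (2005). *Harmonic Measure*. Cambridge: CUP.

[7] Goodman, L. A. (1949). On the estimation of the number of classes in a population. *Ann. Math. Statist.*, 20:572–579.

[8] Grendár, M. and G. Judge. (2009). Asymptotic equivalence of empirical likelihood and Bayesian MAP. *Ann. Statist.*, 37:2445–2457.

[9] Grendár, M., Judge, G. G. and R. K. Niven. (2007). Large deviations approach to Bayesian nonparametric consistency: the case of Pólya urn sampling. Working paper.

[10] Jana, S., Polyanskiy, Y. and Y. Wu. (2020). Extrapolating the profile of a finite population. *Proc. COLT*. arXiv:2005.10561.

[11] Kakutani, S. (1941). A generalization of Brouwer's fixed point theorem. *Duke Math. J.*, 8:457–459.

[12] Orlitsky, A., Santhanam, N. P., Viswanathan, K. and J. Zhang. (2004). On modeling profiles instead of values. *Proc. UAI*, 426–435.

[13] Polyanskiy, Y., Suresh, A. T. and Y. Wu. (2017). Sample complexity of population recovery. *Proc. COLT*.

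[14] Polyanskiy, Y. and Y. Wu. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[15] Robbins, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp.*, 1:157–163.

[16] Stein, E. M. (1993). *Harmonic Analysis*. Princeton: Princeton University Press.

[17] Valiant, G. and P. Valiant. (2011). Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *Proc. STOC*, 685–694.

[18] Wu, Y. and P. Yang. (2018). Sample complexity of the distinct elements problem. *Math. Stat. Learn.*, 1:37–72.
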